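# Nonlinear Time-Invariant Decentralized Control in Discrete Time: Cuts, Harmonics and Lens Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a discrete-time linear plant can be stabilized by decentralized controllers that are continuous, finite-dimensional and time-invariant, but need not be linear. We give three conditions on the ranks of the plant's cuts. The first excludes unstable quotient fixed modes. The second is a mincut condition in which capacity is summed over the harmonics of a period. The third applies to cuts with no spare capacity, and is the congruence that classifies lens spaces up to homotopy.

For every plant, the conditions suffice for global exponential stabilization by Lipschitz controllers. They are also necessary, even for local asymptotic stabilization, in two cases: when there are two stations, and when there are any number of stations and no fixed mode is a root of unity whose order has two distinct prime factors.

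Consequently, if no fixed mode is a root of unity, time-invariant controllers stabilize every plant that time-varying ones do. A fixed mode at a root of unity of order at most four is always fatal. There is also a plant that cannot be stabilized although two uncoupled copies of it, run by the same stations, can.

## I. Introduction

We start from Park and Sahai's reading of fixed modes as cuts in a communication network [1]. Consider a real plant with $v$ stations,

$$x[n+1]=Ax[n]+\sum_{i=1}^v B_iu_i[n],\qquad y_i[n]=C_ix[n],\qquad u_i[n]\in\mathbb R^{q_i}. \tag{1}$$

A set $V$ of stations is a *cut*. Its *surplus* at frequency $\lambda$ is

$$\delta_V(\lambda)=\operatorname{rank}\begin{bmatrix}\lambda I-A&-B_V\\ C_{V^c}&0\end{bmatrix}-\dim A. \tag{2}$$

The number $\lambda$ is a fixed mode exactly when some $\delta_V(\lambda)$ is negative [2]. So linear time-invariant (LTI) controllers can stabilize (1) if and only if [3]

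$$\delta_V(\lambda)\ge0\quad\text{for all }V\text{ and all }|\lambda|\ge1. \tag{3}$$

In [1], the surplus is identified as the number of dimensions that the cut can carry at $\lambda$, minus the number of Jordan blocks at $\lambda$. Condition (3) thus says that enough information can flow.

A limit on information ought to bind more than one kind of controller. Yet time-varying controllers escape (3), since they can send the coordinates of the state one after another [4], [5]. For them, linear or not, only the quotient fixed modes remain [6]. Such schemes run on a clock, and avoiding a common clock is one reason given in [1] for preferring time-invariant codes. Nonlinear controllers are named as a direction for the theory in [7], but we know of no published test for nonlinear time-invariant stabilization of (1).

Our goal is to find what survives of (3) when linearity is dropped and time-invariance is kept. Apart from quotient fixed modes, it survives only at roots of unity. Any other unstable mode can serve as its own clock. At a root of unity, a nonlinear station can move a message from one harmonic to another, but it cannot continuously reduce the message's dimension. When the dimensions match exactly, the move must also have degree $\pm1$, and this gives an arithmetic condition.

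Several of our tools are borrowed. Degree obstructions to stabilization go back to [8]–[10], and our dimension inequality is of the kind in Wasserman's isovariant Borsuk–Ulam theorem [11]. The equivariant topology is classical [12], [13]. Matroid methods have been applied to fixed modes before [14], and the reduction to strongly connected systems follows [15]. The signaling scheme adapts protocol sequences [16] and the markers of topological dynamics [17].

Section II states the main theorem, and Section III illustrates it. Section IV proves a mincut-maxflow theorem for nonlinear codes on periodic signals. Section V proves the main theorem. Section VI treats control over broadcast and multiple-unicast networks.

## II. Preliminaries and Main Theorem

### A. Decentralized Systems

**Definition 1 (Stabilizability).** A controller for station $i$ is a continuous map $\mathcal K_i$ with $\mathcal K_i(0,0)=0$, acting by

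$$(s_i[n+1],u_i[n])=\mathcal K_i(s_i[n],y_i[n]).$$

The state $s_i$ lies in a Euclidean space of any finite dimension. The plant is *stabilizable* if some controllers make the origin locally asymptotically stable for the closed-loop state $X=(x,s_1,\dots,s_v)$. It is *exponentially stabilizable* if some globally Lipschitz controllers make the origin globally exponentially stable.

The controller states must converge too, so no station can keep a free-running counter. We assume $q_i\ge1$, adding a zero column to $B_i$ if needed.

Call $V$ *silent* if $C_{V^c}(zI-A)^{-1}B_V\equiv0$. The empty and full cuts are silent. For a silent cut, the controllable subspace $\mathcal C_V$ of $B_V$ lies in the unobservable subspace $\mathcal O_V$ of $C_{V^c}$. The Kalman decomposition shows that $-\delta_V(\lambda)$ is then the dimension of the $\lambda$-eigenspace of $A$ on $\mathcal O_V/\mathcal C_V$. The eigenvalues arising in this way are the *quotient fixed modes*.

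### B. Cuts over Harmonics

Write $\zeta_p=e^{2\pi\mathrm i/p}$.

**Definition 2.** For a cut $V$ and a period $p\ge1$, let

$$D_V(p)=\sum_{\omega^p=1}\delta_V(\omega),\qquad \ell_V(p)=\prod_{\substack{1\le k<p/2\\ \gcd(k,p)=1}}k^{\,\delta_V(\zeta_p^k)}\pmod p .$$

More generally, give each station an integer period $p_i\ge0$, and let

$$D(p_1,\dots,p_v)=\sum_\omega\delta_{V(\omega)}(\omega),\qquad V(\omega)=\{i:p_i\ge1,\ \omega^{p_i}=1\}.$$

The last sum runs over the $\omega$ for which $V(\omega)\neq\emptyset$.

The three conditions are as follows.

- **(C1)** No quotient fixed mode has $|\lambda|\ge1$.
- **(C2)** $D(p_1,\dots,p_v)\ge0$ for all $p_1,\dots,p_v$.
- **(C3)** If $D_V(p)=0$, then $\ell_V(p)\equiv\pm1\pmod p$.

Under (C1), we may give the period $p$ to $V$, and either $0$ or a divisor of $p$ to $V^c$. So (C2) contains the inequalities

$$0\le D_V(p')\le D_V(p)\qquad\text{whenever }p'\mid p. \tag{4}$$

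**Theorem 1 (Capacity and Stabilizability).**

(a) If (C1)–(C3) hold, the plant is exponentially stabilizable.

(b) If the plant is stabilizable, then (C1), (C3) and (4) hold.

(c) Suppose that $v=2$, or that no fixed mode is a root of unity whose order has two distinct prime factors. Then stabilizability, exponential stabilizability and (C1)–(C3) are equivalent.

*Proof.* Parts (a) and (b) are proved in Section V. For (c), it remains to derive (C2) from (C1) and (4).

Let $v=2$. If a period is zero, (4) applies directly. Otherwise, with $p=\gcd(p_1,p_2)$,

$$D(p_1,p_2)=D_{\{1\}}(p_1)-D_{\{1\}}(p)+D_{\{2\}}(p_2)-D_{\{2\}}(p)\ge0 .$$

In the other case, group the terms of $D$ by the order of $\omega$, which determines $V(\omega)$. Order one contributes some $D_V(1)$. A prime-power order $r^a$ contributes some $D_V(r^a)-D_V(r^{a-1})$. Every other order has only nonnegative terms. ∎

**Corollary 1.** If no fixed mode is a root of unity, stabilizability is equivalent to (C1). If a fixed mode is a root of unity of order at most four, the plant is not stabilizable.

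*Proof.* In the first case all surpluses in Definition 2 are nonnegative, so (C2) and (C3) hold. In the second, the negative surplus is a positive multiple of one of $D_V(1)$, $D_V(2)-D_V(1)$, $D_V(3)-D_V(1)$ and $D_V(4)-D_V(2)$. ∎

*Remark 1.* The test is finite. Let $N_0$ be the least common multiple of the orders of the fixed modes that are roots of unity. Surpluses at all other roots of unity are nonnegative, so only zero and the divisors of $N_0$ need to be tried as periods.

*Remark 2.* One case is not settled: three or more stations together with a fixed mode of order $6,10,12,\dots$. There (a) and (b) still hold, but we do not claim that all of (C2) is necessary.

## III. Example: Information Flow between Harmonics

Let station 1 observe the state of $x[n+1]=A_0x[n]+u_2[n]$. Let it talk to station 2 through a nonzero, strictly causal, finite impulse response (FIR) channel $y_2=H(z)u_1$. Suppose $A_0$ has $m_\lambda$ Jordan blocks at $\lambda$. For $|\lambda|\ge1$,

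$$\delta_{\{1\}}(\lambda)=\operatorname{rank}H(\lambda)-m_\lambda,\qquad \delta_{\{2\}}(\lambda)=\dim A_0 .$$

Condition (C1) holds, and only the cut $V=\{1\}$ matters.

(i) Let $A_0=2I_m$, and let the channel consist of unit-delay wires. LTI controllers need $m$ wires, while nonlinear ones need one. For $A_0=I_m$, both need $m$.

(ii) Let $A_0$ be the rotation by $2\pi/p$, with $p\ge3$. Let each wire be the notch filter

$$h_p(z)=z^{-3}(z-\zeta_p)(z-\bar\zeta_p).$$

LTI controllers fail with any number of wires, and for $p=3,4$ so do nonlinear ones. For $p=5$ one wire suffices, since $D_V(1)=D_V(5)=1$. For $p=6$ one wire gives $D_V(6)-D_V(3)=-1$ and fails, while two wires suffice.

(iii) Let $p=5$, with the single wire $(1-z^{-1})h_5(z)$. The surpluses at $1,\zeta_5,\zeta_5^2$ are $0,-1,1$. So (C2) holds, but $D_V(5)=0$ and $\ell_V(5)=2$. The plant is not stabilizable.

Now give the same stations two copies of the plant and of the wire. Then $\ell_V(5)=4\equiv-1\pmod 5$, and the doubled system is exponentially stabilizable. Doubling preserves every homogeneous linear inequality between cut ranks. Hence no family of such inequalities characterizes stabilizability.

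## IV. Nonlinear Codes on Periodic Signals

### A. Facts from Topology

A *space of period $N$* is a finite-dimensional real inner product space $E$ with an orthogonal shift $\sigma$ such that $\sigma^N=I$. For $p\mid N$, its *level* $E^{(p)}$ is the subspace fixed by $\sigma^p$. We put $E^{(0)}=\{0\}$.

A map is *equivariant* if it commutes with $\sigma$. It is *regular* if it is continuous and has an isolated zero at the origin. Suppose a regular equivariant map joins spaces whose levels have equal dimensions. Then it has a local degree $\deg_p$ on each level, defined up to sign if the spaces differ.

We use four published results.

- **(T1)** [8] If $0$ is an asymptotically stable fixed point of a continuous map $F$, then $I-F$ is regular and has degree $1$.
- **(T2)** [12] A regular equivariant self-map satisfies $\sum_{d\mid p}\mu_{\rm Mob}(p/d)\deg_d\equiv0\pmod p$ for every $p\mid N$, where $\mu_{\rm Mob}$ is the Möbius function.
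- **(T3)** [12] Two equivariant self-maps of the unit sphere with the same degrees on all levels become equivariantly homotopic after suspension by a large enough space of period $N$.
- **(T4)** [13, §29] Let $\sigma$ act on two copies of $\mathbb C^m$ by $\operatorname{diag}(\zeta_p^{a_j})$ and $\operatorname{diag}(\zeta_p^{b_j})$, with all $a_j,b_j$ prime to $p$. The degrees of equivariant maps from the first unit sphere to the second are exactly the integers congruent to $\prod b_j/\prod a_j$ modulo $p$.

Let $E,E'$ have levels of equal dimensions. Define $\ell(d)$ as in Definition 2, replacing $\delta_V(\omega)$ by the multiplicity of $\omega$ in $E'$ minus its multiplicity in $E$.

**Lemma 1.** Let $E,E'$ have period $p$, and let $\Phi:E\to E'$ be regular and equivariant. Suppose that $\deg_d\Phi=\pm1$ and $\ell(d)\equiv\pm1\pmod d$ for every proper divisor $d$ of $p$. Then

$$\deg_p\Phi\equiv\pm\ell(p)\pmod p .$$

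If $E=E'$ and also $\deg_p\Phi=\pm1$, then $\deg_d\Phi$ depends only on the parity of $d$.

*Proof.* First let $E=E'$. Put $n_d=\deg_1$ for odd $d$ and $n_d=\deg_2$ for even $d$. The Möbius sums of $(n_d)$ vanish for periods at least three. By (T2) and induction, $\deg_d\equiv n_d\pmod d$, with equality whenever $\deg_d=\pm1$. Also $\deg_2\equiv\deg_1\pmod 2$. This proves both claims when $E=E'$.

In general, apply (T4) separately to the eigenvalues of each order at least three, and use linear isomorphisms for orders one and two. This gives a regular equivariant $j:E'\to E$ of degree $\pm1$ on the proper levels, with $\deg_pj\equiv\pm\ell(p)^{-1}$. Apply the first case to $j\Phi$. ∎

### B. Definitions and Topological Mincut-Maxflow Theorem

Assume (C1) and fix $N$. Let $U_i$ and $Y_i$ be the spaces of $N$-periodic sequences $u_i$ and $(u_i,y_i)$. We call $r_i=(u_i,y_i)$ the *view* of station $i$.

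The $N$-periodic trajectories of (1) are determined by their views, so they form a subspace $\Pi\subset\bigoplus Y_i$. At frequency $\omega$, those with zero view outside $V$ form the kernel of the matrix in (2). This kernel has dimension $\sum_{i\in V}q_i-\delta_V(\omega)$. Hence $\Pi\cong\bigoplus U_i$ equivariantly, and

$$\dim\Big(\Pi\cap\bigoplus Y_i^{(p_i)}\Big)=\sum p_iq_i-D(p_1,\dots,p_v). \tag{5}$$

**Definition 3 (Code).** A *code* gives each station a space $\Xi_i$ of private variables, of period $N$, and a map

$$\varphi_i:Y_i\oplus\Xi_i\to W_i:=U_i\oplus\Xi_i .$$

The map must be equivariant, Lipschitz and positively homogeneous of degree one. Together these maps define $\Phi:\Pi\oplus\bigoplus\Xi_i\to W:=\bigoplus W_i$.

A linear gain $K_i$ corresponds to $\varphi_i=u_i-K_iy_i$.

**Theorem 2 (Topological Mincut-Maxflow).** Assume (C1)–(C3). For every $N$ there is a code whose map $\Phi$ is regular and is homotopic to a linear isomorphism through regular, homogeneous, equivariant maps.

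*Proof.* By Lemma 1 and (T3), it suffices to find a regular code of degree $\pm1$ on every level. The suspension in (T3) only adds private variables.

**(1) Generic maps are regular.** Let $V'\subset V$ and $p\mid N$, with $D_{V'}(p)=D_V(p)=0$. Take the $p$-periodic trajectories with zero view outside $V$, and keep only their views at $I=V\setminus V'$. Call the resulting space a *block* $\Pi'$. The space $\Pi$ itself is a block.

By (4), $D_{V'}$ and $D_V$ vanish at all divisors of $p$. So the levels of $\Pi'$ have the same dimensions as those of $\bigoplus_IU_i^{(p)}$. In (5), give the period $p$ to $V'$ and $0$ to $V^c$. Then (C2) yields

$$\dim\Big(\Pi'\cap\bigoplus_IY_i^{(p_i)}\Big)\le\sum_Ip_iq_i\qquad(p_i\mid p\text{ or }p_i=0). \tag{6}$$

For $d\mid N$, let $\mathcal F_i(d)$ consist of the maps $r\mapsto|r|Q(r/|r|)$, where $Q:Y_i\to U_i$ is a polynomial of degree at most $N$ commuting with $\sigma^d$. Suppose $r\ne0$, and let $p_i$ be its least period that is a multiple of $d$. By interpolation on the orbit of $r$ and averaging, the values of these maps at $r$ fill $U_i^{(p_i)}$.

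Choose one map from $\mathcal F_i(d_i)$ at each station of a block, with $d_i\mid p$. Classify the rays of $\Pi'$ by the numbers $p_i$, taking $p_i=0$ for a zero view. Vanishing on a given ray imposes $\sum p_iq_i$ independent linear conditions on the maps. By (6), the rays in that class form a set of smaller dimension.

So the tuples that are not regular on $\Pi'$ form a semialgebraic set of positive codimension. The same holds if some stations instead use arbitrary linear maps $Y_i^{(p)}\to U_i^{(p)}$.

We call maps *generic* if their coefficients are algebraically independent over the field generated by the plant's entries. Tuples of generic maps, and of their conjugates by shifts, are therefore regular on these blocks.

**(2) Maps can be added.** Let $\varphi$ be a station's current map. Let $\psi$ be a Lipschitz homogeneous map commuting with $\sigma^p$, extended by the identity on any private variables it lacks. Put $\psi^j=\sigma^j\psi\sigma^{-j}$.

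Let $\rho$ be the norm of the station's variables. Add a private variable $\theta\in\mathbb C$, on which $\sigma$ acts by $\zeta_p$. Let $\chi$ be a smooth bump with small support, equal to one near $1\in\mathbb C$. Define

$$\varphi+\langle\psi\rangle=\Big(\varphi+\sum_{j=0}^{p-1}\chi(\zeta_p^{-j}\theta/\rho)\,(\psi^j-\varphi),\ \ \frac{\theta(\theta^p-\rho^p)}{(|\theta|+\rho)^p}\Big).$$

For $\varphi-\langle\psi\rangle$, conjugate the factor $\theta^p-\rho^p$. Both maps are equivariant, homogeneous and Lipschitz.

At a zero, either $\theta=0$ and the first component is $\varphi$, or $\theta=\zeta_p^j\rho$ and it is $\psi^j$. So the new tuple is regular if the tuples using $\varphi$ and each $\psi^j$ are regular.

On levels not divisible by $p$ we have $\theta=0$, and nothing changes. On the other levels, replacing $\rho$ by $\rho+s$ for small $s>0$ separates the zeros, and gives

$$\deg(\varphi\pm\langle\psi\rangle)=\deg(\varphi)\pm\sum_j\deg(\psi^j). \tag{7}$$

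Here the other stations' maps are held fixed. Thus the degree is multilinear in these formal sums.

**(3) Correcting one level.** Start with generic maps from $\mathcal F_i(1)$, and treat the divisors $p$ of $N$ in increasing order. Suppose the earlier levels have degree $\pm1$. Additions of period $p$ do not change them.

Choose a maximal chain of cuts with $D_V(p)=0$. It divides level $p$ into blocks. The code is triangular with respect to the chain and regular on each block. So its degree is, up to sign, the product of the block degrees.

Each block therefore has degree $\pm1$ on the proper levels. By (C3) and Lemma 1, its degree on level $p$ is congruent to $\pm1$ modulo $p$. We now make it equal to $\pm1$, changing only the stations of that block.

Fix the block $\Pi'$ and call one of its stations 1. For linear maps $K_i:Y_i^{(p)}\to U_i^{(p)}$, let $P(K)$ be the determinant of $(K_ir_i)_{i\in I}$ on $\Pi'$.

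We use Rado's theorem [18]. It says that one can pick $k_i$ vectors from the $i$th of several sets, all linearly independent, exactly when every subfamily of sets spans at least the sum of its $k_i$ dimensions.

*Claim 1. $P$ is nonzero and irreducible.*

By maximality of the chain, the views of a nonempty proper subset $I'\subset I$ span at least $\sum_{I'}pq_i+1$ functionals on $\Pi'$. So Rado's condition holds for $k_i=pq_i$. It still holds after one row is moved from one station to another. In particular, $P\neq0$.

Take any two rows, at stations $i$ and $j$, and fix all other rows generically. Those rows cut out a plane, on which the views of $i$ and of $j$ are both injective. So $P$ is a bilinear form of rank two in the chosen rows.

Since $P$ is linear in every row, each row occurs in exactly one irreducible factor. Two rows in different factors would give rank at most one. This proves the claim.

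Let $g\in(\mathbb Z/p)^I$ act by conjugating each $K_i$ with $\sigma^{g_i}$. Let $H$ be the subgroup for which $P(gK)$ is proportional to $P(K)$.

*Claim 2. $P(gK)=P(K)$ for $g\in H$.*

The proportionality factor is a character with values $\pm1$. Write $p=2^ap_0$ with $p_0$ odd. It suffices to consider $g$ whose entries are multiples of $p_0$.

Split $\Pi'$ according to the order $2^j$ of the eigenvalues of $\sigma^{p_0}$. By (4), Rado's condition holds on each part separately. For $j\ge2$ we apply it over $\mathbb C$, to eigenfunctionals with eigenvalue in the upper half-plane.

We obtain $K$ with $P(K)\ne0$ for which the rows of each $K_i$ span a $\sigma^{p_0}$-invariant space. That space contains the eigenvalue $-1$ as often as $U_i^{(p)}$ does. So $\sigma^{p_0}$ has the same determinant on both, and $P(gK)=P(K)$ at this $K$. This proves the claim.

Pick an entry of $K_1$ that occurs in $P$. Choose all other entries of $K$ algebraically independent over the data chosen so far, and solve $P=0$ for the picked entry. Call the result $K^*$.

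By Claim 1, any polynomial over the earlier data that vanishes at $K^*$ is a multiple of $P$. This has two consequences.

- A tuple that uses an old map at some station, and old maps or conjugates of $K_i^*$ elsewhere, is regular on $\Pi'$ by step (1).
- The tuple $gK^*$ is singular exactly when $g\in H$.

For small $s>0$, obtain $\psi^+$ from $K_1^*$ by adding $s$ to the picked entry. Obtain $\psi^0$ by adding $s|r_1|$ to the corresponding output coordinate instead.

The derivative of $P$ in the picked entry is nonzero at $K^*$. So for $g\in H$ the matrix $gK^*$ has corank one. Its kernel has nonzero view at station 1, and its cokernel functional is nonzero on the perturbed output direction.

Hence the tuple with $\psi^0$ is regular, and its image lies in a half-space. Its degree is $0$. By Claim 2, the tuple with $\psi^+$ has the same degree $\pm1$ for all $g\in H$. All other tuples have equal degrees for $\psi^+$ and $\psi^0$, because they are regular at $s=0$.

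Extend $\psi^+,\psi^0$ and the $K_i^*$, $i\ne1$, to elements of $\mathcal F_i(p)$, and replace them by nearby generic elements. These degrees do not change.

Add $\langle K_i^*\rangle$ at each station $i\neq1$ of the block. The block degree $m$ is still $\pm1$ modulo $p$, by Lemma 1. At station 1, add $a$ copies of $\langle\varphi_1\rangle$ and $b$ copies of $\langle\psi^+\rangle-\langle\psi^0\rangle$, where $a,b\in\mathbb Z$. By (7), the block degree becomes

$$(1+ap)\,m\pm b\,|H| .$$

Since $|H|$ divides a power of $p$, we can choose $1+ap\equiv\pm m^{-1}\pmod{p|H|}$. A suitable $b$ then makes the degree $\pm1$. ∎

## V. Capacity and Stabilizability

### A. Necessity

We prove Theorem 1(b).

**Condition (C1).** Let $V$ be silent. Start with $x[0]\in\mathcal O_V$ and zero controller states. The stations outside $V$ stay at rest. The class of $x$ in $\mathcal O_V/\mathcal C_V$ then evolves without control, so this quotient must be stable.

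**Triangular structure.** Let $F$ be the closed-loop map, and let $E_p$ be the space of $p$-periodic state sequences. Define

$$\Phi(X)[n]=X[n]-F(X[n-1]).$$

The origin is asymptotically stable for the map $X\mapsto F(X[\cdot-1])$ on $E_p$. By (T1), $\Phi$ is regular and has degree one on every $E_p$.

Fix a cut $V$. Let $\mathcal R\subset E_p$ consist of the sequences with $C_{V^c}x=0$ and $s_{V^c}=0$. Let $\mathcal S\subset E_p$ consist of those with $s_{V^c}=0$ whose plant component has the form

$$x[n]-Ax[n-1]-B_Vu[n],\qquad\text{with }x,u\text{ of period }p\text{ and }C_{V^c}x=0 .$$

The stations outside $V$ cannot see a change in $\mathcal R$. Therefore

$$\Phi(X+r)-\Phi(X)\in\mathcal S\qquad(r\in\mathcal R). \tag{8}$$

The multiplicity of $\omega$ in $\mathcal S$ exceeds that in $\mathcal R$ by

$$\dim\big((\omega I-A)\ker C_{V^c}+\operatorname{im}B_V\big)-\dim\ker C_{V^c}=\delta_V(\omega).$$

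By (8), in suitable coordinates $\Phi(a,b)=(\Phi_1(a),\Phi_2(a,b))$, with $b\in\mathcal R$ and $\Phi_2\in\mathcal S$. Compute its degree on a small product of balls. Take the $a$-ball so small that $\Phi_2\ne0$ whenever $b$ is on its boundary sphere. Approximate $\Phi_1$ by a smooth map with regular value $0$.

If $D_V(p)<0$, the approximation has no zeros, and the degree is zero. Hence $D_V(p)\ge0$.

If $D_V(p)=0$, each zero of the approximation contributes $\pm\deg(\Phi|_{\mathcal R})$. Hence

$$D_V(p)=0\ \Longrightarrow\ \deg(\Phi:\mathcal R\to\mathcal S)=\pm1. \tag{9}$$

**Inequality (4).** It suffices to treat the case where $p/p'$ is prime. By (8), $\Phi$ maps $E_{p'}+\mathcal R$ into $E_{p'}+\mathcal S$. Suppose $D_V(p)<D_V(p')$. Then the second space has smaller dimension.

The shift $\sigma^{p'}$ has prime order and fixes exactly $E_{p'}$. Use maps $z\mapsto z^k$ on its complex eigenlines, or a linear inclusion if the prime is two. This gives a regular map

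$$j:E_{p'}+\mathcal S\to E_{p'}+\mathcal R$$

that commutes with $\sigma^{p'}$, is the identity on $E_{p'}$, and has image in a proper subspace. Then $j\Phi$ has degree zero, but has degree one on $E_{p'}$. This contradicts (T2).

**Condition (C3).** Let $D_V(p)=0$. By (4), $D_V(d)=0$ for every $d\mid p$. By (9), $\Phi|_{\mathcal R}$ has degree $\pm1$ on all levels. Lemma 1 and induction on the divisors give $\ell_V(p)\equiv\pm1$. ∎

### B. Sufficiency

We prove Theorem 1(a). The code of Theorem 2 keeps the state from settling on a periodic orbit. The resulting motion triggers rare messages, and rare messages get through any nonzero channel. Station 1 uses them to turn the motion toward the origin, following the homotopy in Theorem 2.

We use two standard facts. A globally Lipschitz, globally exponentially stable system has finite $\ell_2$ and $\ell_\infty$ gain from additive disturbances, and Lipschitz cascades of such systems are exponentially stable. Also, a time-invariant system with $\sum_n|X[n]|^2\le C|X[0]|^2$ for all $X[0]$ is exponentially stable, since that sum is a Lyapunov function.

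#### (1) Reductions

Draw an edge $i\to j$ when $C_j(zI-A)^{-1}B_i\not\equiv0$. Order the strongly connected components so that the union $V_l$ of the first $l$ is silent.

The plant is a cascade of the subsystems $\mathcal C_{V_l}/\mathcal C_{V_{l-1}}$ and a remainder, which is stable by (C1). Subsystem $l$ is run by component $l$.

For $|\lambda|\ge1$, a cut $V$ of subsystem $l$ has surplus $\delta_{V_{l-1}\cup V}(\lambda)$. Indeed, in (2) the block for $\mathcal C_{V_{l-1}}$ and its inputs has full row rank. The block for the quotient by $\mathcal C_{V_l}$ and its outputs has full column rank by (C1). Eliminating both leaves the subsystem's matrix.

So every subsystem inherits (C1)–(C3), and we may assume that the graph is strongly connected. Generic static local feedback then makes all transfer matrices between distinct stations nonzero, by the algebraic mincut-maxflow theorem of [1]. It changes no surplus.

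Let $N$ be a common period of the eigenvalues of $A$ that are roots of unity, and take the code of Theorem 2. Give station $i$ a *register* $z_i\in W_i$ with

$$z_i[n+1]=\sigma(z_i[n]+\text{input}).$$

The station observes $z_i$ and adds the time-zero entry of its $U_i$-part to $u_i$. From now on the registers are part of the plant, which remains stabilizable and detectable in the centralized sense.

Split the state space into the stable part, the generalized eigenspace $Z$ of the roots of unity, and the rest $Z'$.

On $Z$, write $A=R(I+\mathcal N)$, where $R^N=I$, $\mathcal N^l=0$ and the factors commute. The free periodic trajectories identify $\ker\mathcal N$ with the domain of $\Phi$, and $R$ with $\sigma$.

The register component maps $Z$ onto $W$ and vanishes on $\operatorname{im}\mathcal N$. Since $\dim\ker\mathcal N=\dim W$, it identifies $Z/\operatorname{im}\mathcal N$ with $W$. Fix a projection $\kappa:Z\to\ker\mathcal N$ commuting with $R$.

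The functionals observable from one station form an $A$-invariant space, and together these spaces span the dual of $Z\oplus Z'$. Choosing eigenvectors in successive quotients gives triangular real or complex coordinates on $Z'$, each observable from a single station.

For each real coordinate, give that station a private state with the same eigenvalue and its own input, to serve as an imaginary part. All coordinates on $Z'$ are now complex. The free update of coordinate $k$ is multiplication by $\lambda_k$, plus a real-linear function of earlier coordinates.

#### (2) Sparse Messages

A *window map* is a causal, time-invariant, globally Lipschitz map with finite memory that sends zero to zero. Shift registers implement it. Put

$$\Delta f[n]=f[n]-f[n-N].$$

Let $[\![f]\!][n]$ be the maximum of $|f|$ over a fixed number of times up to $n$. This number may grow from line to line.

Estimates hold after a fixed start-up time, from every initial state. Unless stated otherwise, constants and window lengths do not depend on the small parameters $\gamma,\tau,\varepsilon$ introduced below.

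A signal is *$(k,S)$-sparse* if it has at most $k$ nonzero values in any $S$ consecutive times. To enforce this property, consider all windows of length $S$ containing a given time. Take the maximum of their $(k+1)$st largest magnitudes, and shrink the value at that time toward zero by this amount.

With a delay of $S$, this defines a window map $\mathsf S$. Its output is always $(k,S)$-sparse, and it only delays a $(k,S)$-sparse input.

The stations will exchange scalar messages $m_j$, where $m_j$ is always $(k_j,S)$-sparse. The number of messages and the $k_j$ will not depend on $S$. Among the messages are the coordinates of *kicks* $w\in Z$ and $w'\in Z'$. The stations also feed their registers a signal $g\in W$ that is not sparse.

**Lemma 2.** There are multiples $S,n_1,n_2$ of $N$, and window maps at the stations, with the following properties. They hold however the messages and $g$ are generated.

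(i) Every station obtains every $m_j$ as a $(k_j,S)$-sparse signal, with delay $n_1$ and error $O([\![\Delta g]\!])$.

(ii) There are $e\in Z$ and $e'\in Z'$, differing from the components of $x$ by FIR functions of the messages, such that

$$e[n+1]=R(e+\mathcal Ne+Jg+w)[n]+O([\![\Delta g]\!]), \tag{10}$$

$$e'[n+1]=Ae'[n]+w'[n]+O([\![g]\!]).$$

Here $J$ is linear, and the register component of $Jg$ is $g$.

(iii) A station can compute any functional of $(e,e')[n-n_2]$ that is observable from it, up to an FIR function of $g$ and an error $O([\![\Delta g]\!])$.

*Proof.* Let $q$ be the unit delay and $\pi(q)=\det(I-qA)$. Choose one input direction and one output combination per station, so that all scalar transfer functions between distinct stations are nonzero.

The sender of $m_j$ injects $\pi(q)\sum_{a\in\mathcal A_j}q^am_j$, for a finite set $\mathcal A_j$ chosen below. The effect on $x$ is FIR. Apart from $g$, the remaining inputs will be FIR functions, of fixed length, of the decoded messages.

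A receiver applies $\Delta\pi(q)$ to its output and gets

$$\sum_jh_j(q)\sum_{a\in\mathcal A_j}q^am_j+\beta+\text{an FIR function of }\Delta g .$$

The polynomials $h_j$ have degree at most a fixed $\nu$, and they are nonzero for other stations' messages. Every decoder will end with $\mathsf S$. So the interference $\beta$ is $(k',S)$-sparse, with $k'$ independent of $S$ for large $S$.

Take disjoint sets $\mathcal A_j$ of numbers of the form $(\nu+1)2^t$. Fix $j$ and $n$, and inspect the received values at times $n+a$, for $a\in\mathcal A_j$. Each contains the term $(h_jm_j)[n]$.

A nonzero difference of two powers of two determines the pair. So each nonzero message value adds an unwanted term at no more than one inspected time. The same holds for each nonzero value of $\beta$.

Choose $|\mathcal A_j|>2(k'+\sum k_j)$, and then choose $S$ large. Suppose $\Delta g=0$, and two admissible collections $(m,\beta)$ give the same received signal on a long window. For their difference, some inspected time has no unwanted term. Hence $h_jm_j=0$ on a long window.

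The difference $m_j$ is sparse, so it has $\nu$ consecutive zeros early in that window. If $h_j\neq0$, the recursion $h_jm_j=0$ propagates these zeros.

Thus a delayed value of $m_j$ is determined by a fixed window of the received signal. It is a Lipschitz function of that window, because the differences lie in finitely many linear subspaces. Extend this function to a globally Lipschitz one, and follow it by $\mathsf S$. This proves (i), including the error bound when $\Delta g\ne0$.

Now restrict $(A,B)$ to $Z\oplus Z'$, and choose $F$ with $A+BF$ nilpotent. Put $\bar w=(Rw,w')$. Each station applies its part of $F\xi$, where $\xi$ is the FIR solution of

$$\xi[n+1]=(A+BF)\xi[n]-A^{n_1}\bar w[n-n_1],$$

computed from the decoded kicks.

From the state, subtract the exact $\xi$ and the effect of the injected signals. Then add $\sum_{t=1}^{n_1}A^{t-1}\bar w[n-t]$. The result satisfies (ii).

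Finally, a sufficiently delayed observable functional is an FIR function of the station's output and of all inputs. Together with (i), this gives (iii). ∎

#### (3) Modes That Are Not Roots of Unity

**Lemma 3.** Suppose $|\lambda|\ge1$ and $\lambda$ is not a root of unity. For every $S$ there is a window map $z\mapsto w'$ that exponentially stabilizes

$$z[n+1]=\lambda z[n]+w'[n]$$

on $\mathbb C$, and whose output is $(1,S)$-sparse for every input.

*Proof.* Let $\theta(z)=\arg z+\alpha\log|z|$ modulo $2\pi$. Choose $\alpha$ so that $\theta(\lambda)/2\pi$ is irrational. Choose $\beta>0$ so that $j\theta(\lambda)$ has distance at least $3\beta$ from $0$ for $1\le j\le S$.

Let $\mathcal M=\{0\}\cup\{|\theta|\le\beta\}$. Set $w'=\lambda z\,(e^{-(1-\mathrm i\alpha)t}-1)$, where

$$t\,|z[n]|=\min\Big\{t_0|z[n]|,\ C\operatorname{dist}(z[n],\mathcal M^c),\ C\min_{1\le j\le S}\operatorname{dist}(z[n-j],\mathcal M)\Big\}.$$

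This is a window map. A nonzero output requires $z[n]\in\mathcal M$ and $z[n-j]\notin\mathcal M$ for $1\le j\le S$. So the output is sparse.

In closed loop, $z[n+1]=\lambda e^{-(1-\mathrm i\alpha)t}z[n]$. The phase $\theta$ therefore advances by $\theta(\lambda)$, whatever $t$ is. It enters $|\theta|\le\beta/2$ at least once in every $T_0$ steps, for some $T_0$.

Choose $t_0$ with $|\lambda|^{T_0}e^{-t_0}\le\frac12$. At those visits $|z[n-j]|\ge|\lambda|^{-S}|z[n]|$, so all the distances above are at least a fixed multiple of $|z[n]|$. For large $C$ we get $t=t_0$ at every such visit, and $z$ decays exponentially. ∎

By Lemma 2(iii), the station responsible for $e'_k$ can use its own past kicks to predict the current value. The error is $O([\![\,|e'_{<k}|+|g|\,]\!])$. It applies Lemma 3 to this prediction.

By induction on $k$, the $\ell_2$ norm of $e'$ is bounded linearly by that of $g$ and by the initial state. It remains to treat $e$ and $g$.

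#### (4) Observing the Modes at Roots of Unity

We first turn slow motion into sparse pulses. Fix a large $T$. Let $M(t+1)=M(t)+1$, where $M$ rises linearly from $0$ to $1$ on $[0,1/T]$ and is constant on $[1/T,1]$. Let $\chi\ge0$ be Lipschitz and supported in $[\frac12,2]$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for $t>0$.

For a scalar signal $s$, define

$$\mathsf Ps[n]=\sum_{j\in\mathbb Z}\chi\big(2^{-j}|\Delta s[n]|\big)\;2^jT\,\Big|M\Big(\frac{s[n]}{2^jT}\Big)-M\Big(\frac{s[n-N]}{2^jT}\Big)\Big| .$$

For a vector signal, sum over the coordinates. Then $0\le\mathsf Ps\le T|\Delta s|_1$, and $\mathsf P$ is a window map.

Call $s$ a *ramp* if $\Delta^2s=0$. Put $k_0=6N\dim Z$. For a ramp of dimension at most $\dim Z$, the following hold.

- **(P1)** $\mathsf Ps$ is $(k_0,S)$-sparse.
- **(P2)** Along any residue class modulo $N$, the partial sums of $\mathsf Ps-|\Delta s|_1$ are $O(|\Delta s|)$.

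To see this, fix a coordinate and a residue class. At most two values of $j$ are active. For each, the argument of $M$ moves in equal steps of size between $1/(2T)$ and $2/T$. So $M$ changes during at most three consecutive steps, and then rests for at least $T/2-3$ steps. This gives (P1) for large $T$. The sums telescope, which gives (P2).

From now on, $\|\cdot\|$ is the $\ell_2$ norm over an arbitrary finite horizon. We write $a\lesssim b$ for $a\le Cb+C'|X[0]|$. Only $C'$ may depend on the small parameters, and neither constant depends on the horizon.

**Lemma 4.** For small $\gamma>0$, the stations can generate $g$ and their messages so that the following holds for any $(k_0,S)$-sparse kicks $w$ issued by station 1. We have

$$e[n+1]=R\big(e+\mathcal Ne+\gamma J\Phi(\kappa e)+w+r\big)[n],$$

and station 1 has an estimate $\bar e$, where

$$\|r\|\lesssim\gamma\big(\|\mathcal Ne\|+\gamma\|e\|+\|w\|\big),\qquad \|\bar e-e\|\lesssim\gamma(\|e\|+\|w\|),\qquad\|g\|\lesssim\gamma\|e\| .$$

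*Proof.* Let $e^i$ be the image of $e$ in the quotient observable from station $i$. Let $\hat e^i$ be its delayed estimate from Lemma 2(iii).

On $\ker\mathcal N$, the arguments of $\varphi_i$ are linear functions of $e^i$. Extend these functions linearly and set $g_i=\gamma\varphi_i(\hat e^i)$. Then

$$|g|\le C\gamma[\![\,|e|+|g|\,]\!],\qquad|\Delta g|\le C\gamma[\![\,|\Delta e|+|\Delta g|\,]\!], \tag{11}$$

$$g=\gamma\Phi(\kappa e)+\gamma\,O\big([\![\,|\mathcal Ne|+|\Delta e|+|g|\,]\!]\big). \tag{12}$$

On $Z$, the matrix $A^N-I$ is $\mathcal N$ times a commuting invertible matrix. So (10) gives

$$|\Delta e|\le C[\![\,|\mathcal Ne|+|w|+|g|\,]\!],\qquad|\mathcal Ne|\le C[\![\,|\Delta e|+|w|+|g|\,]\!]. \tag{13}$$

These inequalities prove the bounds on $g$ and $r$.

*A nonzero state produces pulses.* Station $i$ sends the messages $\mathsf{SP}(\mathcal N^j\hat e^i)$ for $0\le j<l$. Let $\mu$ be the sum of all these messages and $|w|$. Put $\varrho=\gamma|e|+|g|$.

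On a fixed window, any signal $s$ is within $C[\![\Delta^2s]\!]$ of a ramp. By (P1), (P2) and Lipschitz continuity,

$$|\Delta s|\le C[\![\,\mathsf{SP}s+|\Delta^2s|\,]\!].$$

Apply this to $s=\mathcal N^j\hat e^i$. Using (10) and detectability, we get

$$|\mathcal N^j\Delta e|\le C[\![\,\mu+|\Delta g|+|\mathcal N^{j+1}\Delta e|\,]\!].$$

Descending induction on $j$ gives $|\Delta e|\le C[\![\,\mu+|\Delta g|\,]\!]$. With (11) and (13), this yields in turn

$$|\Delta g|\le C\gamma[\![\mu+\varrho]\!],\qquad|\Delta e|\le C[\![\mu+\gamma\varrho]\!],\qquad|\mathcal Ne|\le C[\![\mu+\varrho]\!]. \tag{14}$$

Iterate the register component of (10) for $N$ steps. By (12), (14) and equivariance, the register component of $\Delta e$ is

$$N\gamma\Phi(\kappa e)+O([\![\mu+\gamma\varrho]\!]).$$

Regularity and homogeneity give $|\Phi(\kappa e)|\ge c|\kappa e|$. Therefore

$$|e|\le C[\![\,\mu/\gamma+\varrho\,]\!].$$

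Let $\tilde\mu[n]=\mu[n-n_1]+O([\![\Delta g]\!])$ be the sum of the corresponding decoded magnitudes at station $i$. Substitute it in the last inequality, bound $\Delta g$ by (14), and substitute once more. For a fixed $n_3$,

$$|e[n-2n_1]|\le C\gamma^{-1}\max_{0\le t\le n_3}\tilde\mu[n-t]+C[\![\varrho]\!][n]. \tag{15}$$

*The pulses carry the state to station 1.* Station $i$ also sends $\alpha=\gamma^{-2}\tilde\mu$, and the projection $\beta$ of $\hat e^i$ onto the ball of radius $\alpha$. Both vanish when $\tilde\mu$ does. So they are sparse, with a bound independent of $S$.

Suppose first that station 1 receives them exactly. For $0\le t\le n_3$, it treats $\beta[n-t]$ as the value of $e^i[n-t-n_2]$. It carries this value forward or backward to time $n-2n_1$, using $A$ and its own kicks. Call the result $b_t$.

With $c_t=(\alpha-|\beta|)_+[n-t]$, its estimate of $e^i[n-2n_1]$ is

$$\frac{\sum_tc_tb_t}{\max\{\sum_tc_t,\ \max_t|b_t|\}} .$$

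If $c_t>0$, the value was not clipped, and $b_t$ is correct up to $O([\![g]\!])$. So the estimate has that accuracy when $\sum c_t\ge\max|b_t|$.

Otherwise $\alpha\le C[\![\,|e|+|w|+|g|\,]\!]$ throughout the window. By (15), $e[n-2n_1]$ is then $O([\![\,\varrho+\gamma|w|\,]\!])$, and hence so is the estimate.

The estimate is Lipschitz in the messages, uniformly in $\gamma$. So decoding errors add only $O([\![\Delta g]\!])$. Combine the estimates for all $i$, and carry the result to the present time. This gives

$$\bar e=e+O([\![\,\varrho+\gamma|w|\,]\!]),$$

which proves the remaining bound. ∎

#### (5) Following the Homotopy

*Scaling.* A Jordan basis gives an $R$-invariant decomposition $Z=Z_0\oplus\dots\oplus Z_{l-1}$ with $\mathcal NZ_j=Z_{j+1}$. Identify $Z_0$ with $W$. Use an inner product that makes $R$ orthogonal and the $Z_j$ mutually orthogonal.

Let $\iota$ be a linear isomorphism homotopic to $\Phi$, and put $\gamma=\tau^{l+1}$. Define

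$$Le=\mathcal Ne+\gamma\iota\kappa e .$$

The map $L$ is invertible and commutes with $R$.

Change coordinates by multiplying the $Z_j$-component by $\tau^j$. In the new coordinates $L=O(\tau)$. Put $a=Le$, let $a_0$ be its $Z_0$-component, and define

$$\Psi(a)=\Phi(\iota^{-1}a_0)+(a-a_0).$$

This map does not depend on $\tau$, and it is equivariantly homotopic to the identity through regular maps.

The old norm of $\gamma e$ is $O(|a|)$, and the components of $J$ outside $Z_0$ are now $O(\tau)$. So Lemma 4 becomes

$$e[n+1]=R\big(e+\Psi(a)+w+r\big)[n],\qquad\|r\|\lesssim\tau(\|a\|+\|w\|),\qquad\|\bar e-e\|\lesssim\|a\|+\|w\|. \tag{16}$$

On each eigenspace $R=\pm1$, the sign of $\det(-L)$ does not depend on $\tau$. We may assume it is positive, because reflecting one output coordinate of the code in that eigenspace reverses it.

Write the polar decomposition $L=Q|L|$. Let $\tau\to0$ along a sequence on which $-Q^{\top}$ converges, to $G$ say. Then $G$ is orthogonal, and by the sign choice it is joined to $I$ through equivariant isomorphisms. So $\Psi$ is homotopic to $G$.

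We will see that the velocity $Ga$ moves the state toward the origin. The next lemma steers the velocity $d$ to $Ga$ without needing any kick at $d=0$, where there are no pulses to carry one.

**Lemma 5.** There are an equivariant, homogeneous, Lipschitz map $h(a,d)$ and an invariant function $\Omega(a,d)$ with Lipschitz gradient such that

$$h(a,0)=\Psi(a),\qquad c|d-Ga|^2\le\Omega\le C|d-Ga|^2,\qquad\nabla_d\Omega\cdot h\le-c\,\Omega .$$

*Proof.* Smooth and normalize the homotopy. This gives equivariant unit vectors $G_s(a)$ for $|a|=1$ and $s\ge0$. They are constant in $s$ near $0$, satisfy $G_0(a)\cdot\Psi(a)>0$, and equal $Ga$ for $s\ge\frac12$.

Integrate the skew-symmetric field $\dot G_sG_s^\top-G_s\dot G_s^\top$. This gives smooth equivariant orthogonal matrices $O_s(a)$ with $O_s(a)G_s(a)=Ga$, and with $O_s=I$ for $s\ge\frac12$. Put

$$\Omega(a,d)=\big|O_{|d|/|a|}(a/|a|)\,d-Ga\big|^2 .$$

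This function is homogeneous of degree two and smooth away from the origin. It equals $|d-Ga|^2$ for $|d|\ge|a|/2$.

The map applied to $d$ is a norm-preserving diffeomorphism. So $\Omega$ and $\nabla_d\Omega$ vanish only at $d=Ga$.

At $d=0$ we have $\nabla_d\Omega=-2|a|G_0(a/|a|)$. Hence $\nabla_d\Omega\cdot\Psi(a)<0$ for small $|d|/|a|$. Let $h$ pass from $\Psi(a)$ to $-\nabla_d\Omega$ by a cutoff in that region. The inequalities follow from homogeneity and compactness. ∎

*The controller.* Station 1 runs

$$d=\varepsilon(\bar e-\eta),\qquad\eta[n+1]=R(\eta+d)[n],\qquad f=h(L\bar e,d)-\Psi(L\bar e)+d .$$

By Lemma 5, $|f|\le C_0|d|$. Let $\tilde f$ be the projection of $f$ onto the ball of radius $C_0|\Delta\eta|_1$. The kick is

$$w=\mathsf S\Big(\tilde f\;\frac{\mathsf P\eta}{|\Delta\eta|_1}\Big),$$

where the argument is zero if $\Delta\eta=0$. This is a window map of $(\eta,f)$. Its output is $(k_0,S)$-sparse, and $|w|\le C[\![d]\!]$.

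*Averaging.* Take $\tau\le\varepsilon^2$. Put $\Sigma=\|a\|+\|d\|$ and $d^\circ=\varepsilon(e-\eta)$. By (16), $\|d-d^\circ\|\lesssim\varepsilon\Sigma$, and

$$d^\circ[n+1]=R\big(d^\circ+\varepsilon(\Psi(a)+w+r-d)\big)[n].$$

Call $s[n+1]-Rs[n]$ the *increment* of a signal $s$. The increments of $a$ have norm $\lesssim\tau\Sigma$. Those of $d$ and $f$ have norm $\lesssim\varepsilon\Sigma$.

For an integer $T_1$, let

$$\bar f[n]=\frac1{T_1}\sum_{t=0}^{T_1-1}R^t(w-f)[n-t].$$

Suppose first that $d$ and $f$ have zero increments. Then $\eta$ is a ramp and $\tilde f=f$. By (P1) and (P2), $|\bar f|\le C|d|/T_1$.

In general, compare on each window with this special case, matching the values at time $n$. This gives

$$\|\bar f\|\lesssim\vartheta\Sigma,\qquad\vartheta:=1/T_1+C(T_1)\,\varepsilon .$$

We make $\vartheta$ small by choosing $T_1$ and then $\varepsilon$.

Now put

$$b[n]=\sum_{t=1}^{T_1-1}\Big(1-\frac t{T_1}\Big)R^t(w-f)[n-t].$$

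Then $b[n+1]=R(b+w-f-\bar f)[n]$. So $\hat d=d^\circ-\varepsilon b$ satisfies

$$\hat d[n+1]=R\big(\hat d+\varepsilon h(a,\hat d)+\varepsilon r'\big)[n],\qquad\|r'\|+\|\hat d-d\|\lesssim\vartheta\Sigma .$$

Sum the one-step changes of $\Omega(a,\hat d)$, and use Lemma 5 and the Cauchy–Schwarz inequality. We obtain $\|\hat d-Ga\|\lesssim\sqrt\vartheta\,\Sigma$. For small $\vartheta$, it follows that

$$\|d-Ga\|\lesssim\sqrt\vartheta\,\|a\|. \tag{17}$$

*Convergence.* In one step, the nonnegative quantity $\eta^\top|L|\eta$ changes by

$$2d\cdot|L|\eta+d\cdot|L|d,\qquad\text{where}\quad|L|\eta=Q^\top\big(a-Ld^\circ/\varepsilon\big).$$

Choose $\tau$ small along our sequence, so that $Q^\top$ is close to $-G$. By (17), the sum of these changes is at most $-\|a\|^2+C'|X[0]|^2$. Hence $\|a\|\le C'|X[0]|$ on every horizon.

All parameters are now fixed. The same kind of bound follows successively for $e,d,\eta,w,g,e'$, the messages, the inputs, the plant state and the shift registers. So

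$$\sum_n|X[n]|^2\le C'|X[0]|^2 .$$

All controllers are finite-dimensional, time-invariant and globally Lipschitz. This proves Theorem 1(a). ∎

## VI. Control over LTI Networks

In [1, Section VI], several plants share a relay network with stable, causal LTI channels. Each plant has its own controller. The observers coincide in the broadcast problem and are distinct in the multiple-unicast problem.

The plants are *independently stabilized* if bounded disturbances give bounded signals and if, starting from rest, an undisturbed plant stays at zero whatever happens to the others. For LTI nodes, [1] leaves a gap in the broadcast problem and gives no characterization for multiple unicast. We do not close the LTI question. With nonlinear end nodes, however, connectivity suffices away from roots of unity. As before, all data are real.

**Theorem 3.** Suppose each plant is stabilizable and detectable in the centralized sense, and has no root of unity as an eigenvalue. Suppose each controller can be reached from its observer by a path of nonzero channels through relays. Then Lipschitz time-invariant observers and controllers, with memoryless linear relays, independently stabilize the plants.

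*Proof.* Small generic relay gains keep the network stable and make each required transfer matrix nonzero, as in [1].

For each plant, use the construction of Section V-B with $Z=0$, $g=0$ and no registers. Its observer is responsible for all coordinates and holds the added imaginary parts. It generates the kicks by Lemma 3, and sends them into the network with the code of Lemma 2. Each controller first multiplies its received signal by a common denominator of the network transfer functions, so that the decoder of Lemma 2 applies.

The kicks are sparse whatever the disturbances are. So every controller decodes its own kicks exactly, regardless of the other messages. Each plant thus runs in its own exponentially stable Lipschitz loop, unaffected by the others. ∎

## VII. Conclusion

For continuous time-invariant controllers in discrete time, the dimension count of [1] remains a real limit, but only on periodic signals. On those signals capacity is pooled over harmonics, and a cut with no spare dimension must also satisfy a congruence.

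This gives an exact finite test for two stations. It gives one for any number of stations when every fixed mode at a root of unity has order one or a prime power. For the remaining plants, the gap between (4) and (C2) is open. Our controllers are large and have high gains, and we make no claim about their performance.
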